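# Width-Free Generalization Bounds for Model Preserving Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network can be pruned by computing an interpolative decomposition of its activations on $n$ unlabeled inputs. The generalization bound of Chee, Renz, Damle and De Sa for this procedure decays like $n^{-1/2}$ and grows with both the parameter count and the norm of the interpolation matrix. We give a polynomial-time randomized decomposition whose expected squared error on new inputs is at most $\epsilon^2M+25M/n$, where $\epsilon$ is the requested accuracy and $M$ is the scale constant of their bound. This holds for every width, input dimension, activation function and bounded data distribution. The expected number of neurons kept is linear in the effective dimension of the activations. For a prescribed number of neurons we obtain the minimax rate, and we extend the analysis to deep networks. We also show that changing the decomposition is necessary: those that keep linearly independent columns can require a sample as large as the layer is wide. For arbitrary decompositions we prove a $1/n$ bound that is sharp up to a logarithm.

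## 1 Introduction

Structured pruning removes neurons from a trained network and adjusts the next layer to compensate. Both steps rely on a small pruning set, so the pruned model may agree with the original on that set and disagree elsewhere.

Chee et al. [8] study this question for pruning by an interpolative decomposition (ID). Consider a network $u^\top g(W^\top x)$ with $d$ inputs and $m$ hidden neurons, and let $M=\sup_x\|u\|_2^2\|g(W^\top x)\|_2^2$. Let $\mathcal R_{ID}$ be the mean squared difference between the full and pruned models on a new input. Their Theorem 4.1 states that an $\epsilon$-accurate ID with interpolation matrix $T$ satisfies, with probability $1-\delta$,

$$\mathcal R_{ID}\le \epsilon^2M+M(1+\|T\|_2)^2\,\widetilde O\left(\sqrt{\frac{dm+\log(1/\delta)}{n}}\right).\tag{1}$$

There are three reasons to want more. First, the bound is informative only when the pruning set is larger than the parameter count. Second, $\|T\|_2$ tends to be large when compression succeeds: reproducing $m$ identical neurons from $k$ of them forces $\|T\|_2^2\ge m/k$. Third, (1) does not say how many neurons are kept. Matrix concentration resolves the first issue. The second is a real defect of the usual decompositions, and we remove it with a new one, the *Balanced ID*, which also resolves the third.

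Our contributions are the following.

**A width-free bound.** The Balanced ID satisfies $\mathbb E\,\mathcal R_{ID}\le\epsilon^2M+25M/n$ and selects its own size (Theorem 4.1). Like the method of [8], it uses neither labels nor the next layer's weights.

**Optimal rates.** With a budget of $k$ neurons, it attains the volume sampling bound for a *known* activation covariance, up to a factor arbitrarily close to one and a term of order $1/n$ (Theorem 4.2). Matching lower bounds give the minimax rate (Theorem 6.2).

**A sharp account of the usual decompositions.** Under the hypotheses of (1), we replace $\sqrt{dm/n}$ by $\log(n)/n$, at the price of a constant factor on $\epsilon^2M$ (Theorem 4.6). For IDs with linearly independent columns, the factor $\|T\|_2^2$ cannot be removed (Proposition 6.1).

## 2 Related Work

Besides [8], the closest result is spectral pruning by Suzuki et al. [19]. It keeps $O(N\log N)$ neurons, where $N$ is an empirical effective dimension, and controls the error on the sample. Its population bound adds the square root of the remaining parameter count divided by $n$. El Halabi et al. [11] bound the error of greedy selection on the pruning data. DiscQuant [7] uses randomization to make weight rounding generalize, at a rate no faster than $n^{-1/2}$ under moment and eigenvalue assumptions.

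Some guarantees need no data. Maurey's sampling argument [17] gives error $M/k$ with $k$ neurons, but does not benefit from redundancy. Wang et al. [21] obtain uniform approximation for analytic activations, with widths of order $\log(1/\epsilon)^d$.

When the covariance is known, our problem is column subset selection or kernel interpolation. Spectral guarantees are available for leverage score sampling [2], randomly pivoted Cholesky [12] and volume sampling [10, 13, 4]. We use the last as a subroutine. Applying it directly to the sample covariance does not suffice, by Proposition 6.1. The observation that oversampling stabilizes interpolation against noise appears in model reduction [16].

Our analysis borrows several other ideas. Lemma 3.3 is a variant of the barrier method of Batson et al. [3] in the regret form of Allen-Zhu et al. [1]. We also use online-to-batch conversion [6], the convex relaxation of projectors from online PCA [22], and leave-one-out stability [5], in particular the ridge argument of Mourtada and Rosasco [15]. Theorem 4.6 uses standard tools [20, 14], and a version with more logarithms follows from the optimistic rates of Srebro et al. [18]. The main new result is the removal of $\|T\|_2$ and $m$ at the optimal width, for which we know of no precedent.

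## 3 Interpolative decompositions for unseen data

For $A\succeq0$, let $\|A\|_{(q)}$ be the sum of its $q$ largest eigenvalues and let $\tau_q(A)=\operatorname{tr}A-\|A\|_{(q)}$. All proofs are in Appendix B.

**Definition 3.1 (Interpolative decomposition).** Let $\mathcal I\subseteq[m]$ and $T\in\mathbb R^{|\mathcal I|\times m}$, and put $P=I_{:,\mathcal I}T$, so that $AP=A_{:,\mathcal I}T$. Following [8], the pair $(\mathcal I,T)$ is an *$\epsilon$-accurate ID* of $A$ if $\|A-AP\|_2\le\epsilon\|A\|_2$. We call $P$ a *$k$-interpolant* if $|\mathcal I|\le k$ and $T_{:,\mathcal I}$ is the identity.

Throughout this section, $k<m$ is a nonnegative integer, and the matrix $H$ and real number $r$ satisfy

$$0\prec H\preceq I,\qquad \operatorname{tr}(I-H)\le r\le k.\tag{2}$$

The quantity $z^\top Hz$ will measure the part of an activation vector $z$ that earlier data do not explain. Our starting point combines known facts about volume sampling [4, 13, 9].

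**Lemma 3.2.** *Given $\Gamma\succ0$ and $G\succeq0$, one can deterministically compute a $k$-interpolant $P$ with*

$$\operatorname{tr}\big(G(I-P)^\top\Gamma(I-P)\big)\le\frac{\|G\|_{(k+1)}}{k+1-r}\operatorname{tr}(H\Gamma).$$

**Balancing errors across directions.** Lemma 3.2 controls one weighted trace. To control every direction, we increase the weight wherever error has accumulated. Fix an integer $1\le q\le m$ and numbers $\eta,\bar\ell>0$, and set $\beta=(1+1/\eta)^2q\bar\ell$. Given $Q_1,\dots,Q_{t-1}\succeq0$, the rule $\operatorname{Bal}(q,\eta,\bar\ell)$ returns

$$G_t=\arg\max\Big\{\operatorname{tr}\Big(G\sum_{s<t}Q_s\Big)+\beta\log\det G\ :\ G\succeq I,\ \operatorname{tr}(G-I)\le q/\eta\Big\}.\tag{3}$$

**Lemma 3.3.** *Suppose that for each $t\le N$ we have $Q_t\succeq0$ and $\operatorname{tr}(G_tQ_t)\le\ell_t\|G_t\|_{(q)}$, where $0\le\ell_t\le\bar\ell$. Then*

$$\Big\|\sum_{t\le N}Q_t\Big\|_2\le(1+\eta)^2\Big(\sum_{t\le N}\ell_t+\frac{q\bar\ell}{\eta^2}\Big).$$

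The additive term depends on $q$ and not on $m$. We use this lemma twice. The first use eliminates $\Gamma$ from Lemma 3.2.

**Proposition 3.4.** *Given $G\succeq0$ and $\gamma\in(0,1]$, one can deterministically compute a list $\mathcal L(H,G)$ of $\lceil m/\gamma^3\rceil$ $k$-interpolants such that a uniformly random member $P$ satisfies*

$$\mathbb E\,(I-P)G(I-P)^\top\preceq(1+\gamma)^3\,\frac{\|G\|_{(k+1)}}{k+1-r}\,H.$$

**Remarks 3.5.** For $G=uu^\top$, the proposition bounds $\mathbb E\,(z^\top(I-P)u)^2$ for *every* vector $z$, including those unlike anything in the pruning set. Individual members of the list may have very large norm.

## 4 Pruning with balanced interpolative decompositions

Let $h(x)=u^\top z(x)$, where $z(x)=g(W^\top x)\in\mathbb R^m$. Inputs come from a distribution $\mathcal D$ supported on $\Omega_x$. We assume only that $B=\sup_{x\in\Omega_x}\|z(x)\|_2$ is finite and positive, and we write

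$$M=\|u\|_2^2B^2,\qquad \Sigma=\mathbb E\,z(x)z(x)^\top.$$

The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. We observe the activations $Z=[z_1,\dots,z_n]$ of $n\ge2$ i.i.d. inputs.

A pair $(\mathcal I,T)$ defines the pruned network $\widehat h(x)=(Tu)^\top g(W_{:,\mathcal I}^\top x)=z(x)^\top Pu$. Hence

$$\mathcal R_{ID}=\mathbb E_x\big(h(x)-\widehat h(x)\big)^2=u^\top(I-P)^\top\Sigma(I-P)u.$$

If $\mathcal R_0$ and $\mathcal R_p$ are the squared-loss risks of $h$ and $\widehat h$ on labeled data, then $\mathcal R_p\le\mathcal R_0+\mathcal R_{ID}+2\sqrt{\mathcal R_0\mathcal R_{ID}}$ by the triangle inequality, as in [8]. By Jensen's inequality the same relation holds between the expected risks. It therefore suffices to bound $\mathcal R_{ID}$.

The algorithm learns $H$ from half of the data. Given a Gram matrix $C$ and $\mu>0$, it uses one of

$$H=\mu(C+\mu I)^{-1},\tag{4}$$

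$$H=\arg\min\big\{\operatorname{tr}(CX)-\mu\log\det X\ :\ 0\prec X\preceq I,\ \operatorname{tr}(I-X)\le r\big\}.\tag{5}$$

From the other half it learns which output directions need protection.

> **Algorithm 1: Balanced ID**
>
> **Input:** $z_1,\dots,z_n$, the bound $B$, and either an accuracy $\epsilon$ or a triple $(k,r,\eta)$.
>
> 1. Let $n_1=\lfloor n/2\rfloor$ and $C=\sum_{i\le n_1}z_iz_i^\top$. Call the remaining activations $z'_1,\dots,z'_{n_2}$.
> 2. *Accuracy mode:* compute $H$ by (4) with $\mu=n\epsilon^2B^2/9$. Set $r=\operatorname{tr}(I-H)$, $k=\lceil2r\rceil$, $\eta=1$ and $\gamma=1/80$.
>    *Width mode:* compute $H$ by (5) with $\mu=B^2/\eta$, and set $\gamma=\eta$.
> 3. If $k\ge m$, return $P=I$. Otherwise set $\bar\ell=(1+\gamma)^3B^2/(k+1-r)$.
> 4. For $t=1,\dots,n_2+1$, obtain $G_t$ from $\operatorname{Bal}(k+1,\eta,\bar\ell)$ and form $\mathcal L_t=\mathcal L(H,G_t)$. If $t\le n_2$, let $Q_t$ be the average of $(I-P)^\top z'_tz_t'^\top(I-P)$ over $P\in\mathcal L_t$.
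> 5. Choose $t$ uniformly and return a uniformly random member of $\mathcal L_t$.

Each of (3) and (5) reduces to an eigendecomposition and a search for one Lagrange multiplier. Counting these as primitives of real arithmetic, the running time is polynomial in $m$, $n$ and $1/\eta$.

### 4.1 Generalization bounds for the pruned network

Expectations below are over the pruning data and the algorithm's random choices.

**Theorem 4.1 (Single hidden layer, prescribed accuracy).** *For every $\epsilon>0$, Algorithm 1 in accuracy mode satisfies*

$$\mathbb E\,\mathcal R_{ID}\le\epsilon^2M+\frac{25M}{n},\qquad\qquad \mathbb E\,|\mathcal I|\le1+9\sum_{j}\frac{\lambda_j}{\lambda_j+\epsilon^2B^2}.$$

**Theorem 4.2 (Single hidden layer, prescribed width).** *Let $0\le r\le k<m$ be integers and let $\eta\in(0,1]$.*

*(a) Algorithm 1 in width mode keeps at most $k$ neurons and satisfies*

$$\mathbb E\,\mathcal R_{ID}\le\frac{(1+\eta)^6\|u\|_2^2}{k+1-r}\left(\tau_r(\Sigma)+\frac{4(k+1)B^2}{\eta^2n}\right).$$

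*(b) Suppose the method may use $u$. Compute $H$ by (5) from all $n$ points with $\mu=B^2/\eta$, and draw $P$ from $\mathcal L(H,uu^\top)$ with $\gamma=\eta$. Then*

$$\mathbb E\,\mathcal R_{ID}\le\frac{(1+\eta)^4\|u\|_2^2}{k+1-r}\left(\tau_r(\Sigma)+\frac{rB^2}{\eta n}\right).$$

For example, if $\lambda_j\le B^2j^{-\alpha}$ with $\alpha>1$, then taking $r=\lfloor k/2\rfloor$ and $\eta=1$ gives $\mathbb E\,\mathcal R_{ID}=O_\alpha\big(M(k^{-\alpha}+1/n)\big)$, however wide the original layer is.

Both theorems follow from two lemmas, one for each half of the data.

**Lemma 4.3.** *Conditionally on $z_1,\dots,z_{n_1}$, the output of Algorithm 1 satisfies*

$$\mathbb E\,(I-P)^\top\Sigma(I-P)\preceq\frac{(1+\eta)^2(1+\gamma)^3}{k+1-r}\left(\operatorname{tr}(H\Sigma)+\frac{2(k+1)B^2}{\eta^2n}\right)I.$$

**Lemma 4.4.** *Let $C=\sum_{i\le N}z_iz_i^\top$ and fix $\mu>0$.*

*(a) The matrix (4) satisfies* $\displaystyle\mathbb E\,\frac{\operatorname{tr}(H\Sigma)}{1+\operatorname{tr}(I-H)}\le\frac{\mu+B^2}{N+1}$.

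*(b) For a fixed integer $0\le r<m$, the matrix (5) satisfies* $\displaystyle\mathbb E\operatorname{tr}(H\Sigma)\le\Big(1+\frac{B^2}{\mu}\Big)\Big(\tau_r(\Sigma)+\frac{\mu r}{N+1}\Big)$.

**Remarks 4.5.** Both theorems hold for a vector-valued output layer $U$, with $\|U\|_F^2$ replacing $\|u\|_2^2$ and $UU^\top$ replacing $uu^\top$. Markov's inequality gives bounds that hold with probability $1-\delta$ at the cost of a factor $1/\delta$. Theorem 6.2(d) shows that a width-free bound must pay this factor.

### 4.2 A bound for arbitrary decompositions

The next result keeps the hypotheses of (1), so it applies to the pivoted QR method of [8].

**Theorem 4.6.** *Fix $\theta\in(0,1]$ and $\delta\in(0,1)$, and let $\Lambda=\log(\min\{m,3n\}/\delta)$. With probability at least $1-\delta$, for every $\epsilon\ge0$, every $\epsilon$-accurate ID of $Z^\top$ satisfies*

$$\mathcal R_{ID}\le(1+\theta)\,\epsilon^2M+\Big(1+\frac1\theta\Big)(1+\|T\|_2)^2\,\frac{M\Lambda}{n}.$$

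A constant $\theta$ gives the fast rate. If $\epsilon\le1$ and $\Lambda\le n$, then $\theta=\sqrt{\Lambda/n}$ gives $\epsilon^2M+3M(1+\|T\|_2)^2\sqrt{\Lambda/n}$, which is (1) with the factor $dm$ removed.

## 5 Deep networks

In a deep network, the error from one layer passes through all later interpolation matrices. Proposition 3.4 holds for every vector, so it controls these errors as well.

Let $g$ be $1$-Lipschitz, $z^{(0)}=x$ and $z^{(l)}=g(U_{l-1}^\top z^{(l-1)})$ for $1\le l\le L$, with output $h(x)=U_L^\top z^{(L)}$. Let $m_l$, $\Sigma_l$ and $B_l$ be the dimension, second moment matrix and norm bound of $z^{(l)}$. Choose integers $0\le r_l\le k_l<m_l$.

For each layer, compute $H_l$ by (5) with $\mu=B_l^2$ from the original network's activations on all $n$ inputs. Then draw the matrices $P_l$ independently from $\mathcal L(H_l,U_lU_l^\top)$ with $\gamma=1/4$. As in [8], keep the neurons $\mathcal I_l$ and multiply $T_l$ into the outgoing weights. Call the result $\widehat h$.

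**Theorem 5.1.** *With $s_l=\|U_l\|_F\sqrt{2/(k_l+1-r_l)}$,*

$$\big(\mathbb E\|h(x)-\widehat h(x)\|_2^2\big)^{1/2}\le\sum_{l=1}^Ls_l\sqrt{2\tau_{r_l}(\Sigma_l)+\frac{2r_lB_l^2}{n}}\ \prod_{j=l+1}^L\big(\|U_j\|_2+s_j\big).$$

No original width or interpolation norm appears. If $k_l+1-r_l\ge2L^2\|U_l\|_F^2/\|U_l\|_2^2$ for all $l$, then each product is within a factor $e$ of the product of the original spectral norms.

## 6 Evaluating the bounds

All instances in this section are ReLU networks with $W=I_m$ and $\|u\|_2=1$, whose inputs lie in the nonnegative part of the unit ball. Thus $z(x)=x$ and $B=M=1$.

**Classical decompositions overfit.** The usual formula $T=[\,I\ \ R_{11}^{-1}R_{12}\,]\Pi^\top$, obtained from a QR factorization of $Z^\top$, requires the selected columns to be linearly independent. This alone rules out a width-free bound, whatever pivoting rule is used.

**Proposition 6.1.** *Let $m\ge8$ and $\epsilon^2\le(128+32n\min\{1,n/m\})^{-1}$. There is an instance on which, with probability at least $1/2$, every $\epsilon$-accurate ID of $Z^\top$ with linearly independent selected columns has*

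$$\mathcal R_{ID}\ge\tfrac1{64}\min\{1,m/n\}.$$

*On the same event, there is such an ID with $\epsilon=0$ and $\|T\|_2^2\le m$.*

Taking $m\le n$ shows that the second term of Theorem 4.6 is sharp up to $\Lambda$ and a constant. Taking $m\ge n^2$ and any $0<\epsilon\le1/13$, all these decompositions have risk at least $1/64$, while the Balanced ID has expected risk at most $\epsilon^2+25/n$. It escapes the proposition because it can keep several neurons that are identical on the pruning set.

**Limits for all pruning methods.** Let $\mathcal C(r,\tau)$ be the class of instances, of any width, with $\tau_r(\Sigma)\le\tau$. A *width-$k$ method* is a possibly randomized rule that sees the network and $n$ inputs, keeps at most $k$ neurons, and gives them arbitrary output weights. It is *oblivious* if its choice of neurons does not use $u$.

**Theorem 6.2.** *Let $1\le r\le k$ and $0\le\tau\le1/2$. Fix a width-$k$ method and let $\mathcal R^*=\sup_{\mathcal C(r,\tau)}\mathbb E\,\mathcal R_{ID}$.*

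*(a)* $\displaystyle\mathcal R^*\ge\max\Big\{\frac{\tau}{3k},\ \frac{\min\{1,(r-1)/n\}}{12k}\Big\}$.

*(b) If the method is oblivious, then $\mathcal R^*\ge1/(8n)$.*

*(c)* $\displaystyle\mathcal R^*\ge(1-2r^2\tau)\frac{\tau}{k+1-r}$.

*(d) For each $0<\delta\le1/(8k)$, there is an instance in $\mathcal C(2,0)$ on which $\mathcal R_{ID}\ge\min\{1/8,\ 1/(128k^2n\delta)\}$ with probability at least $\delta$.*

Together with Theorem 4.2, this determines the minimax risk up to absolute constants whenever $2\le r\le\min\{k/2,n\}$. It is

$$\frac\tau k+\frac1n\quad\text{for oblivious methods},\qquad\qquad\frac\tau k+\frac{r}{kn}\quad\text{for methods that use }u.$$

Part (c) shows that the coefficient $1/(k+1-r)$ of $\tau_r(\Sigma)$ is optimal for every $1\le r\le k$.

## 7 Limitations and future work

Algorithm 1 is much more expensive than one pivoted QR factorization, requires a bound on the activation norm, and has not been evaluated experimentally. Its parameter $\epsilon$ controls population error, and its output need not be $\epsilon$-accurate in spectral norm on the sample. On a particular instance it may keep more neurons than the narrowest $\epsilon$-accurate ID, to which Theorem 4.6 still applies. When $r$ is close to $k$, we do not know whether the factor $(k+1)/(k+1-r)$ on the $1/n$ term is necessary. Our lower bounds concern one hidden layer and methods that retain original neurons.

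# Appendix

## A Notation

We write $\preceq$ for the semidefinite order and $e_j$ for the coordinate vectors. For a vector $a$, $\pi_l(a)$ is its $l$-th elementary symmetric polynomial, and $a_{-i}$ is $a$ with entry $i$ removed.

We use Ky Fan's principle in the following form. If $A\succeq0$, $0\preceq X\preceq I$ and $\operatorname{tr}X\le q$, then $\operatorname{tr}(AX)\le\|A\|_{(q)}$. This remains true for real $q$ when $\|A\|_{(q)}$, and with it $\tau_q(A)$, is interpolated linearly between integers.

## B Proofs

### B.1 The main bounds

**Proof of Theorem 4.1.** Since $k\ge2r$, we have $k+1-r\ge1+r$ and $(k+1)/(k+1-r)\le2$. Also $n_1+1\ge n/2$ and $(1+\gamma)^3<1.04$. Lemmas 4.3 and 4.4(a) give

$$\mathbb E\,\mathcal R_{ID}\le4\cdot1.04\,\|u\|_2^2\left(\frac{2(\mu+B^2)}{n}+\frac{4B^2}{n}\right)=1.04\left(\frac89\epsilon^2M+\frac{24M}{n}\right)\le\epsilon^2M+\frac{25M}n.$$

The map $C\mapsto r=\operatorname{tr}\,C(C+\mu I)^{-1}$ is concave, and $\mu/n_1\ge2\epsilon^2B^2/9$. By Jensen's inequality,

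$$\mathbb E\,r\le\sum_j\frac{\lambda_j}{\lambda_j+\mu/n_1}\le\frac92\sum_j\frac{\lambda_j}{\lambda_j+\epsilon^2B^2}.$$

Finally, $|\mathcal I|\le k\le1+2r$. ∎

**Proof of Theorem 4.2.** With $\mu=B^2/\eta$, Lemma 4.4(b) reads

$$\mathbb E\operatorname{tr}(H\Sigma)\le(1+\eta)\left(\tau_r(\Sigma)+\frac{rB^2}{\eta(N+1)}\right).$$

For (a), take $N=n_1$, insert this in Lemma 4.3, and use $r/(\eta(n_1+1))\le2(k+1)/(\eta^2n)$.

For (b), write $\mathcal R_{ID}=\operatorname{tr}\big(\Sigma(I-P)uu^\top(I-P)^\top\big)$. By Proposition 3.4, its expectation given the data is at most $(1+\eta)^3\|u\|_2^2\operatorname{tr}(H\Sigma)/(k+1-r)$. Now take $N=n$. ∎

**Proof of Lemma 4.3.** Condition on the first half of the data, which fixes $H$, $r$ and $k$. The case $k\ge m$ is trivial. Let $N=n_2+1\ge n/2$. For the analysis, draw one more independent activation $z'_N$ and define $Q_N$ as in Step 4.

By Proposition 3.4,

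$$\operatorname{tr}(G_tQ_t)=z_t'^\top\,\mathbb E_{P\in\mathcal L_t}\big[(I-P)G_t(I-P)^\top\big]\,z'_t\le\ell_t\|G_t\|_{(k+1)},\qquad \ell_t=\frac{(1+\gamma)^3z_t'^\top Hz'_t}{k+1-r}.$$

Since $H\preceq I$, we have $\ell_t\le\bar\ell$. Lemma 3.3 then gives, for every realization,

$$\frac1N\sum_{t\le N}Q_t\preceq\frac{(1+\eta)^2(1+\gamma)^3}{k+1-r}\left(\frac1N\sum_{t\le N}z_t'^\top Hz'_t+\frac{(k+1)B^2}{\eta^2N}\right)I.$$

The list $\mathcal L_t$ is determined by $z'_1,\dots,z'_{t-1}$ and so is independent of $z'_t$. The expectation of the left side is therefore $\mathbb E\,(I-P)^\top\Sigma(I-P)$, where $P$ is the output of Step 5. On the right, $\mathbb E\,z_t'^\top Hz'_t=\operatorname{tr}(H\Sigma)$. ∎

Lemmas 4.4 and 3.3 share the following stability estimate.

**Lemma B.1.** *Let $\mathcal K$ be a convex set of positive definite matrices, $C$ a symmetric matrix, $Q\succeq0$ and $\beta>0$. Suppose $X$ minimizes $\operatorname{tr}(CX)-\beta\log\det X$ over $\mathcal K$, and $X'$ is the minimizer when $C$ is replaced by $C+Q$. Then*

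$$X\preceq\big(1+\operatorname{tr}(QX)/\beta\big)X'.$$

*Proof.* First-order optimality gives

$$\operatorname{tr}\big((C-\beta X^{-1})(X'-X)\big)\ge0,\qquad\operatorname{tr}\big((C+Q-\beta X'^{-1})(X-X')\big)\ge0.$$

Let $\xi_i$ be the eigenvalues of $X^{-1/2}X'X^{-1/2}$ and let $\xi$ be the smallest, so that $X'\succeq\xi X$. Adding the two inequalities yields

$$\beta\sum_i\frac{(1-\xi_i)^2}{\xi_i}=\beta\operatorname{tr}\big((X'^{-1}-X^{-1})(X-X')\big)\le\operatorname{tr}\big(Q(X-X')\big)\le(1-\xi)\operatorname{tr}(QX).$$

If $\xi\ge1$ the claim is immediate. Otherwise, keep only the term for $\xi$ on the left and divide by $1-\xi$. This gives $1/\xi\le1+\operatorname{tr}(QX)/\beta$. ∎

**Proof of Lemma 4.4.** Let $z$ be a new independent activation, and let $H'$ be computed from $C'=C+zz^\top$. The matrix $H'$ is a symmetric function of $N+1$ exchangeable vectors.

(a) By the Sherman–Morrison formula, $z^\top Hz=(1+z^\top Hz/\mu)\,z^\top H'z\le(1+B^2/\mu)\,z^\top H'z$. The matrix $H-H'$ has rank at most one and lies between $0$ and $I$, so $\operatorname{tr}(I-H')\le1+\operatorname{tr}(I-H)$. With the convention $0/0=0$,

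$$\mathbb E\,\frac{z^\top Hz}{1+\operatorname{tr}(I-H)}\le\Big(1+\frac{B^2}\mu\Big)\mathbb E\,\frac{z^\top H'z}{\operatorname{tr}(I-H')}=\frac{1+B^2/\mu}{N+1}\,\mathbb E\,\frac{\operatorname{tr}(C'H')}{\operatorname{tr}(I-H')}.$$

The last ratio is at most $\mu$, because $C'H'=\mu(I-H')$.

(b) The minimizer in (5) exists and is unique, since the objective is strictly convex and diverges as $X$ becomes singular. Lemma B.1 gives $H\preceq(1+B^2/\mu)H'$. By exchangeability,

$$\mathbb E\operatorname{tr}(H\Sigma)=\mathbb E\,z^\top Hz\le\frac{1+B^2/\mu}{N+1}\,\mathbb E\operatorname{tr}(C'H').$$

Let $\Pi$ be the orthogonal projector onto the bottom $m-r$ eigenvectors of $C'$. It lies in the closure of the feasible set, so first-order optimality gives

$$\operatorname{tr}(C'H')-\tau_r(C')=\operatorname{tr}\big(C'(H'-\Pi)\big)\le\mu\big(m-\operatorname{tr}(H'^{-1}\Pi)\big)\le\mu r,$$

where we used $H'^{-1}\succeq I$. Finally, $\tau_r$ is a minimum of linear functions, so $\mathbb E\,\tau_r(C')\le(N+1)\tau_r(\Sigma)$. ∎

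### B.2 The decompositions

**Proof of Lemma 3.2.** For $S\subseteq[m]$, put $T_S=\Gamma_{S,S}^{-1}\Gamma_{S,:}$ and $P_S=I_{:,S}T_S$. Then $P_S$ is an $|S|$-interpolant and

$$R_S:=(I-P_S)^\top\Gamma(I-P_S)=\Gamma-\Gamma_{:,S}\Gamma_{S,S}^{-1}\Gamma_{S,:}.$$

Draw $S$ of size $k$ with probability proportional to $\det\Gamma_{S,S}$. Write $\Gamma=\sum_i\sigma_iv_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_m$. We claim that

$$\mathbb E\,R_S=\sum_i\omega_iv_iv_i^\top,\qquad\omega_i=\frac{\sigma_i\pi_k(\sigma_{-i})}{\pi_k(\sigma)}.\tag{6}$$

To see this, let $A=\Gamma^{1/2}$, fix $w\in\mathbb R^m$ and put $b=Aw$. Then $w^\top R_Sw$ is the squared distance from $b$ to the span of $A_{:,S}$. Thus $\det(\Gamma_{S,S})\,w^\top R_Sw$ is the Gram determinant of $[A_{:,S}\ \ b]$. By Cauchy–Binet, its sum over $S$ is the coefficient of $t^{k+1}$ in

$$\det\big(I+t(\Gamma+bb^\top)\big)-\det(I+t\Gamma)=t\sum_i(v_i^\top b)^2\prod_{j\ne i}(1+t\sigma_j).$$

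Dividing by $\sum_S\det\Gamma_{S,S}=\pi_k(\sigma)$ proves (6).

For a nonnegative vector $a$ and integers $0\le j\le l$,

$$(l+1-j)\,\pi_{l+1}(a)\le\pi_l(a)\sum_{i>j}a_i,\tag{7}$$

because every set of $l+1$ indices has at least $l+1-j$ elements exceeding $j$. Let $\nu=\min_{0\le j\le k}\tau_j(\Gamma)/(k+1-j)$, the minimum being over integers. By (7),

$$\sum_i\omega_i=(k+1)\frac{\pi_{k+1}(\sigma)}{\pi_k(\sigma)}\le(k+1)\nu.$$

Next we show that $\omega_i\le\nu$ for all $i$. For $i>1$ we have $\pi_k(\sigma)(\omega_1-\omega_i)=(\sigma_1-\sigma_i)\pi_k(\sigma_{-1,-i})\ge0$, so it suffices to treat $\omega_1$. For $1\le j\le k$, use $\pi_k(\sigma)\ge\sigma_1\pi_{k-1}(\sigma_{-1})$ and apply (7) to $\sigma_{-1}$:

$$\omega_1\le\frac{\pi_k(\sigma_{-1})}{\pi_{k-1}(\sigma_{-1})}\le\frac{\tau_j(\Gamma)}{k+1-j}.$$

For $j=0$, add the inequalities $\omega_1\le\sigma_1$ and $k\omega_1\le\tau_1(\Gamma)$.

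Ky Fan's principle now gives $\mathbb E\operatorname{tr}(GR_S)\le\nu\|G\|_{(k+1)}$. Applied to $I-H$, it also gives $\operatorname{tr}(H\Gamma)\ge\tau_r(\Gamma)\ge(k+1-r)\nu$. The last inequality holds at integers by the definition of $\nu$, and between them by linearity. So the claimed bound holds in expectation.

We derandomize by conditional expectations, as in [9]. Given $S\supseteq S_0$, the set $S\setminus S_0$ is volume sampled from the Schur complement $R_{S_0}$ restricted to $[m]\setminus S_0$, and $R_S$ is the corresponding residual of that matrix. Hence (6) computes $\mathbb E[\operatorname{tr}(GR_S)\mid S\supseteq S_0]$. For $|S_0|<k$, this value is a weighted average of the values for the sets $S_0\cup\{j\}$. Adding a minimizing index $k$ times produces the required set. ∎

**Proof of Lemma 3.3.** Let $D=q/\eta$ and $A_t=\sum_{s\le t}Q_s$. Let $F_t$ be the maximum of $\operatorname{tr}(GA_t)+\beta\log\det G$ over the feasible set of (3). It is attained at $G_{t+1}$.

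Put $a_t=\operatorname{tr}(G_tQ_t)$ and $b_t=\operatorname{tr}(G_{t+1}Q_t)$. Feasibility implies $\|G_t\|_{(q)}\le q+D=(1+\eta)D$, so

$$a_t\le(1+\eta)D\ell_t\le\frac{\eta}{1+\eta}\beta.$$

Apply Lemma B.1 with $C=-A_t$ and $Q=Q_t$, so that $X=G_{t+1}$ and $X'=G_t$. It gives $b_t\le(1+b_t/\beta)a_t$, and hence $b_t\le(1+\eta)a_t$. Therefore

$$F_t-F_{t-1}\le b_t\le(1+\eta)^2D\ell_t.$$

Since $\log\det G\le\operatorname{tr}(G-I)$, we have $F_0\le\beta D$. Taking $G=I+Dvv^\top$, with $v$ a top unit eigenvector of $A_N$, shows that $F_N\ge D\|A_N\|_2$. Summing over $t$ and dividing by $D$ gives $\|A_N\|_2\le\beta+(1+\eta)^2\sum_t\ell_t$, which is the claim. ∎

**Proof of Proposition 3.4.** We may assume $G\ne0$. Let $c=\|G\|_{(k+1)}/(k+1-r)$ and $J=\lceil m/\gamma^3\rceil$. Run $\operatorname{Bal}(m,\gamma,c)$ for $J$ rounds, and call its outputs $Y_i$. In round $i$, obtain $P_i$ from Lemma 3.2 with $\Gamma_i=H^{-1/2}Y_iH^{-1/2}$, and feed back

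$$Q_i=H^{-1/2}(I-P_i)G(I-P_i)^\top H^{-1/2}.$$

Then

$$\operatorname{tr}(Y_iQ_i)=\operatorname{tr}\big(G(I-P_i)^\top\Gamma_i(I-P_i)\big)\le c\operatorname{tr}(H\Gamma_i)=c\,\|Y_i\|_{(m)}.$$

By Lemma 3.3,

$$\frac1J\sum_iQ_i\preceq(1+\gamma)^2c\Big(1+\frac{m}{\gamma^2J}\Big)I\preceq(1+\gamma)^3cI.$$

Multiplying on both sides by $H^{1/2}$ completes the proof. ∎

### B.3 Arbitrary decompositions and deep networks

**Proof of Theorem 4.6.** Rescale so that $B=1$. Put $s=\theta/(1+\theta)\le1-e^{-\theta}$ and $Y=sn\Sigma-\theta ZZ^\top$. Convexity of the exponential gives $\mathbb E\,e^{-\theta zz^\top}\preceq I-s\Sigma$, and so $\log\mathbb E\,e^{-\theta zz^\top}\preceq-s\Sigma$.

For a fixed symmetric $A$ and a bounded random symmetric $X$, we have $\mathbb E\operatorname{tr}\exp(A+X)\le\operatorname{tr}\exp(A+\log\mathbb E\,e^X)$ [20, Corollary 3.3]. Applying this once per sample gives $\mathbb E\operatorname{tr}e^Y\le m$. Hence $\Pr\{\lambda_{\max}(Y)\ge\log(m/\delta)\}\le\delta$.

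To remove $m$ we follow [14] and note that

$$\mathbb E\operatorname{tr}(e^Y-Y-I)\le(\theta-s)\,n\operatorname{tr}\Sigma\le n/2.$$

The function $e^t-t-1$ is nonnegative, and is at least $e^t/6$ for $t\ge\log3$. Markov's inequality gives $\Pr\{\lambda_{\max}(Y)\ge\log(3n/\delta)\}\le\delta$.

Using the smaller of the two thresholds, with probability at least $1-\delta$ we have $Y\preceq\Lambda I$, that is,

$$\Sigma\preceq(1+\theta)\frac{ZZ^\top}{n}+\Big(1+\frac1\theta\Big)\frac{\Lambda}{n}I.$$

Evaluate this at $v=(I-P)u$. We have $\|v\|_2\le(1+\|T\|_2)\|u\|_2$ and $\|Z^\top v\|_2^2\le\epsilon^2\|Z\|_2^2\|u\|_2^2\le n\epsilon^2M$. ∎

**Proof of Theorem 5.1.** Define $\tilde z^{(1)}=z^{(1)}$ and $\tilde z^{(l+1)}=g(U_l^\top P_l^\top\tilde z^{(l)})$. The pruned network computes the coordinates $\mathcal I_l$ of $\tilde z^{(l)}$ and outputs $U_L^\top P_L^\top\tilde z^{(L)}$.

Let $\|\cdot\|_{L^2}$ denote the root mean square over the data, the draws and a new input $x$. Put $\Delta_0=0$ and $\Delta_l=\|U_l^\top z^{(l)}-U_l^\top P_l^\top\tilde z^{(l)}\|_{L^2}$. Since $g$ is $1$-Lipschitz, $\|z^{(l)}-\tilde z^{(l)}\|_{L^2}\le\Delta_{l-1}$. Hence

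$$\Delta_l\le\|U_l\|_2\Delta_{l-1}+\|U_l^\top(I-P_l)^\top\tilde z^{(l)}\|_{L^2}.$$

Given the data, $P_l$ is independent of $\tilde z^{(l)}$. By Proposition 3.4, $(5/4)^3\le2$ and $H_l\preceq I$, the last term is at most

$$s_l\|H_l^{1/2}\tilde z^{(l)}\|_{L^2}\le s_l\|H_l^{1/2}z^{(l)}\|_{L^2}+s_l\Delta_{l-1}.$$

Lemma 4.4(b) gives $\|H_l^{1/2}z^{(l)}\|_{L^2}^2\le2\tau_{r_l}(\Sigma_l)+2r_lB_l^2/n$. Unrolling the recursion for $\Delta_L$ proves the theorem. ∎

### B.4 Lower bounds

**Proof of Proposition 6.1.** Let $u=m^{-1/2}(1,\dots,1)^\top$ and $\phi=\frac14\min\{1,m/n\}$. Let $z=e_j$ with probability $\phi/m$ for each $j$, and $z=u$ otherwise. By Markov's inequality, with probability at least $1/2$ at most $\min\{m,n\}/2$ of the samples are coordinate vectors. Assume this, and let $S$ be the set of indices they use.

Let $v=(I-P)u$ for an ID as in the statement. At least $n/2$ samples equal $u$, so accuracy gives

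$$\frac n2(u^\top v)^2+\sum_{j\in S}v_j^2\le\|Z^\top v\|_2^2\le n\epsilon^2.$$

By Cauchy–Schwarz and the assumption on $\epsilon$,

$$\Big(\sum_{j\notin S}v_j\Big)^2=\Big(\sqrt m\,u^\top v-\sum_{j\in S}v_j\Big)^2\le\Big(\frac{2m}n+|S|\Big)n\epsilon^2\le\frac m{64}.$$

The columns of $Z^\top$ outside $S$ are identical, so at most one of them is kept. At least $m/2-1\ge3m/8$ of them are dropped, and each of these has $v_j=m^{-1/2}$. It follows that one index $j_0\notin S$ is kept and that $|v_{j_0}|\ge\sqrt m/4$. Thus $\mathcal R_{ID}\ge(\phi/m)v_{j_0}^2\ge\phi/16$.

For the last claim, keep $S$ and one further column, and copy that column to all positions outside $S$. This ID is exact, its columns are independent, and $\|T\|_2^2=m-|S|$. ∎

**Proof of Theorem 6.2.** Let $f=N^{-1/2}(1,\dots,1)^\top\in\mathbb R^N$ with $N>k$. Suppose $w$ has at most $k$ nonzero entries, and put $s=f^\top w$. Then $\|w\|_2^2\ge Ns^2/k$, and so $\|w-f\|_2^2\ge(N/k-1)s^2$. Minimizing over $s$ gives, for $a>0$ and $b\ge0$,

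$$a(1-f^\top w)^2+\frac bN\|w-f\|_2^2\ge\frac{ab'}{a+b'},\qquad b'=b\Big(\frac1k-\frac1N\Big).\tag{8}$$

If $N=2k$, $a\ge1/2$ and $b\le1/2$, the right side is at least $b/(3k)$. Below, $w$ denotes the method's output weights padded with zeros. A lower bound averaged over random instances holds for at least one of them.

(a) Take $m=N=2k$ and $u=f$. For the first bound, let $z$ be a uniformly random coordinate vector with probability $\tau$, and $z=f$ otherwise. Then $\tau_1(\Sigma)\le\tau$, and the risk is the left side of (8) with $a=1-\tau$ and $b=\tau$.

For the second bound, let $p=r-1$ and $\phi=1/(2\max\{n,p\})$. Choose $j_1,\dots,j_p$ independently and uniformly from $[m]$. An input has type $i\in[p]$ with probability $\phi$, in which case it equals $e_{j_i}$. Otherwise it equals $f$. Then $\Sigma$ has rank at most $r$.

Condition on the sample, its types and the method's randomness, and let $K$ be the number of types in $[p]$ that did not occur. Their indices $j_i$ are still uniform. The conditional expected risk is therefore at least the left side of (8) with $a=1-p\phi$ and $b=\phi K$, which is at least $\phi K/(3k)$. Finally, $\mathbb EK=p(1-\phi)^n\ge p/2$.

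(b) Take $m=2k$, choose $j$ uniformly, and let $u=e_j$. Let $z=e_j$ with probability $1/(2n)$, and $z=0$ otherwise. With probability at least $1/2$ every sample is zero. On that event the kept set is independent of $j$, so it omits $j$ with probability at least $1/2$. In that case the risk is $1/(2n)$.

(c) We may assume $2r^2\tau<1$. Take $m=N+r-1$, place $f$ on the first $N$ coordinates, and let

$$u=\sqrt{1-(r-1)\alpha}\,f+\sqrt\alpha\sum_{j>N}e_j,\qquad\alpha=2r\tau.$$

Let $z$ equal each of $f,e_{N+1},\dots,e_m$ with probability $a=(1-\tau)/r$, and each of $e_1,\dots,e_N$ with probability $\tau/N$. Then $\tau_r(\Sigma)\le\tau$.

Dropping any neuron $j>N$ costs at least $a\alpha\ge\tau$. If none of them is dropped, at most $k'=k+1-r$ of the first $N$ neurons are kept. Apply (8), after rescaling, with $k'$ in place of $k$ and $b=\tau$. Since $a/(a+b')\ge1-2r\tau$,

$$\mathcal R_{ID}\ge\big(1-(r-1)\alpha\big)(1-2r\tau)\,b'\ge(1-2r^2\tau)\,\tau\Big(\frac1{k'}-\frac1N\Big).$$

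Now let $N\to\infty$.

(d) Take $m=N=\lfloor1/(2\delta)\rfloor$, so that $m\ge4k$ and $m\ge1/(4\delta)$. Let $u=f$ and choose $j$ uniformly. Let $z=e_j$ with probability $1/(2n)$, and $z=f$ otherwise. With probability at least $1/2$ every sample equals $f$, and on that event $w$ is independent of $j$.

If $f^\top w<1/2$, the risk is at least $1/8$. Otherwise some index $i$ has $w_i\ge\sqrt m/(2k)$, and hence $w_i-u_i\ge\sqrt m/(4k)$. With probability $1/m$ we have $j=i$, and then

$$\mathcal R_{ID}\ge\frac{m}{32k^2n}\ge\frac1{128k^2n\delta}.$$

The stated bound therefore holds with probability at least $1/(2m)\ge\delta$. ∎
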